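# Limits on the Definability of Consistent Defeasible Logics under the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defeasible logics NDL and ADL preserve consistency when their conflict sets are closed under strict rules. They then reject some *free* presumptions, those belonging to no minimal inconsistent set of presumptions. We prove that this defect cannot be repaired by any function-free metaprogram under the well-founded semantics that is given no ordering of the atoms. Every such program sometimes accepts an inconsistent set of presumptions or sometimes rejects a free one. The result needs no complexity assumption, and it holds for acyclic theories with at most two atoms in each rule body.

We then consider *regular* logics. These preserve consistency, accept presumptions that occur in no strict rule, and are invariant under renaming atoms, unfolding strict rules, and deleting subsumed rules. No regular logic is definable in fixpoint logic with counting. If one is computable in polynomial time, then so are graph isomorphism, binary code equivalence, and the orbit problem of every polynomial-time action of the symmetric groups. Dropping any one of the five requirements admits a polynomial-time logic on the theories considered, and a metaprogram under the stable model semantics satisfies all five.

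## 1 Introduction

Defeasible logic, introduced by Donald Nute, reasons with strict rules, which have no exceptions, and defeasible rules, which may have them. Its variants have long been studied by translation into logic programming. Maher and Governatori (1999) specify a defeasible logic by a *metaprogram*, a fixed logic program that receives the theory as data. Maier and Nute (2010) base the logics NDL and ADL on the well-founded semantics (WFS) of Van Gelder et al. (1991), and Maier (2011) proves that ADL and the WFS are interdefinable. These connections supply defeasible logic with both a semantics and an implementation.

The variants disagree about strict rules. In those most often used, a strict rule can be defeated when its premises are only defeasibly established. NDL and ADL take the *purist* view that conclusions are always closed under strict rules. A purist logic has to look ahead. Given

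$$\varnothing\Rightarrow a,\qquad \varnothing\Rightarrow b,\qquad \{a,b\}\to z,\qquad \varnothing\to\neg z,$$

it must not accept both presumptions, although no rule directly opposes either. NDL and ADL arrange this by closing their conflict sets under the strict rules.

The arrangement rejects too much. Maier (2011, Example 3) gives a theory in which it blocks a presumption that is responsible for no contradiction, and he observes that transposing the strict rules repairs that example. This leaves a general question. Can a purist logic preserve consistency, accept every presumption that belongs to no minimal conflict, and still be evaluated by translation into the WFS?

Known hardness results do not answer it. Deciding whether a Horn axiom belongs to a minimal set with a given consequence is NP-hard (Peñaloza and Sertkaya 2010), and so one should not expect to accept *exactly* the free presumptions. But a logic may accept more. Indeed, a consistent set containing all free presumptions is easy to find: examine the presumptions alphabetically, keeping each one that is consistent with those already kept. This procedure is not skeptical, since it settles conflicts by spelling. What matters is whether the same effect can be had without arbitrary choices.

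We give three negative answers, for successively more powerful kinds of translation.

1. No function-free metaprogram under the WFS, working without an ordering of the atoms, both preserves consistency and accepts all free presumptions (Proposition 2).
2. Adding counting does not help if the logic must also be unaffected by unfolding strict rules and deleting subsumed ones, two transformations that the WFS itself respects (Proposition 3).
3. Under those same requirements and invariance under renaming, any polynomial-time method would yield polynomial-time algorithms for graph isomorphism and binary code equivalence (Proposition 4).

The first two results are unconditional. All three quantify over logics, and the theories they use have no priorities, no defeaters, and no defeasible rules other than presumptions. They therefore apply however a logic treats those features, and whether it blocks or propagates ambiguity.

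Sections 2 and 3 introduce the theories and the postulates. Sections 4, 5 and 6 prove the three results. Section 7 shows what becomes possible when the requirements are relaxed or stable models are used, and Section 8 discusses related work. Two algorithmic lemmas are proved in the appendices.

## 2 Simple defeasible theories

We write $A\to q$ for a strict rule and $\varnothing\Rightarrow p$ for a presumption, and we identify a presumption with its head. One atom $z$ is fixed throughout, and $[n]=\{1,\dots,n\}$.

**Definition 1.** A *simple theory* $D=\langle P,R\rangle$ consists of

1. the fact $\varnothing\to\neg z$;
2. a presumption $\varnothing\Rightarrow p$ for each $p$ in a finite set $P$ of atoms, where $z\notin P$;
3. a finite acyclic set $R$ of strict rules $A\to q$, where $A$ is a nonempty set of atoms, $z\notin A$, and $q$ is an atom outside $P$.

Atoms outside $P\cup\{z\}$ are *auxiliary*. We write $Cl(X)$ for the closure of $X$ under $R$.

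**Definition 2.** A set $X\subseteq P$ is *inconsistent* if $z\in Cl(X)$. A presumption is *free* if it belongs to no minimal inconsistent set.

The empty set is always consistent. A presumption $p$ is free iff $X\cup\{p\}$ is consistent whenever $X$ is.

The behavior of NDL and ADL on simple theories is easy to describe. Their closed conflict sets are generated from the sets $\{q,\neg q\}$ by repeatedly replacing a member with the body of a strict rule for it. We need two facts about the semantics, both common to the two logics (Maier 2011, Section 4). A set $S$ of atoms is unfounded if each rule with head in $S$ has a body atom in $S$. A presumption $p$ of a simple theory is accepted iff every conflict set containing $p$ has a member $q\ne p$ all of whose rules have an unfounded body literal.

Call an atom *supported* if it is in $Cl(P)$, and a rule *live* if its body is supported. An atom $q_0$ is *used* if there is a sequence $q_0,\dots,q_j=z$, with $j\geq 0$, in which each $q_i$ with $i<j$ is in the body of a live rule for $q_{i+1}$.

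**Proposition 1.** *On simple theories with conflict sets closed under strict rules, NDL and ADL accept exactly the presumptions that are not used.*

*Proof.* Suppose $p$ is used. Starting from $\{z,\neg z\}$, remove $\neg z$ by means of its fact, and replace atoms along the sequence from $z$ back to $p$. Then keep replacing atoms outside $P$ by bodies of live rules. By acyclicity this ends in a conflict set $c$ with $p\in c\subseteq P$. Every member of $c$ has a rule with empty body, so $p$ is not accepted.

Suppose $p$ is not used, and let $c$ be a conflict set containing it. If $c$ is generated from $\{q,\neg q\}$ with $q\neq z$, then it contains $\neg q$, which has no rules. If it is generated from $\{z,\neg z\}$, induction on the replacements shows that if all its atoms are supported, then all are used. So $c$ contains an unsupported atom. Every rule for an unsupported atom has an unsupported body atom, and hence the unsupported atoms are unfounded. Thus $p$ is accepted. $\square$

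**Example 1.** Let $P=\{a,b,c\}$, and let $R$ consist of

$$\{a\}\to u,\qquad \{c\}\to u,\qquad \{a,b\}\to v,\qquad \{u,v\}\to z.$$

The only minimal inconsistent set is $\{a,b\}$, so $c$ is free. However, $c$ is used, and neither NDL nor ADL accepts it.

## 3 Postulates for defeasible logics

By a *logic* we mean any function $L$ assigning to each simple theory $D=\langle P,R\rangle$ a set $L(D)\subseteq P$ of accepted presumptions. Every defeasible logic induces such a function, so negative results about these functions carry over to logics on larger classes of theories. We say that a presumption is *rejected* if it is not accepted, whether it is refuted or left ambiguous.

To *unfold* an auxiliary atom $q$ is to add $(A-\{q\})\cup B\to h$ for every pair of rules $A\to h$ and $B\to q$ with $q\in A$, and then delete all rules mentioning $q$. A rule $A\to h$ is *subsumed* if there is a rule $A'\to h$ with $A'\subsetneq A$. Unfolding and deleting subsumed rules both keep a theory simple and leave its inconsistent sets unchanged.

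**Definition 3.** A logic $L$ satisfies

1. *Consistency* if $L(D)$ is always consistent;
2. *Innocence* if $L(D)$ contains every free presumption;
3. *Isolation* if $L(D)$ contains every presumption occurring in no strict rule;
4. *Neutrality* if $L(\sigma D)=\sigma L(D)$ for every permutation $\sigma$ of the atoms that fixes $z$;
5. *Unfolding* if unfolding an auxiliary atom never changes $L(D)$;
6. *Subsumption* if deleting a subsumed rule never changes $L(D)$.

A logic is *regular* if it satisfies Consistency, Isolation, Neutrality, Unfolding and Subsumption.

Consistency holds in every purist logic that derives no contradiction unless the strict rules alone do. Isolation is a very weak form of Innocence. Unfolding and Subsumption express the idea that strict rules serve as definitions, so that spelling out a definition or omitting a redundant case should not matter. No postulate requires the accepted presumptions to be free.

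**Lemma 1.** *Let $L$ be regular and $D=\langle P,R\rangle$ simple.*

1. *$L(D)$ depends only on $P$ and the family of inconsistent sets.*
2. *$L(D)$ contains every free presumption.*
3. *If $P$ is inconsistent, and the permutations of $P$ preserving the family of inconsistent sets act transitively on $P$, then $L(D)=\varnothing$.*

*Proof.* Unfold every auxiliary atom and then delete the subsumed rules. This does not change $L(D)$, and it leaves exactly the rules $M\to z$ with $M$ a minimal inconsistent set. That proves (1). A free presumption occurs in none of these rules, so Isolation gives (2). In (3), Neutrality and (1) make $L(D)$ invariant under a transitive group. It is therefore $\varnothing$ or $P$, and Consistency excludes $P$. $\square$

## 4 Metaprograms under the WFS

A simple theory $D$ is presented as a finite structure $\mathfrak A(D)$. Its elements are the atoms of $D$ and one name for each rule of $R$. Its relations are $\mathit{pres}(p)$, $\mathit{head}(r,q)$, $\mathit{body}(r,q)$, and a unary relation holding only of $z$.

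A *metaprogram* is a finite function-free normal logic program with these input predicates, possibly with equality, and with a unary output predicate $\mathit{acc}$. Its constants, if any, do not name elements of $\mathfrak A(D)$, and it is given no ordering of those elements. It accepts a presumption $p$ if $\mathit{acc}(p)$ is true in the well-founded model.

We work with a larger class. Let $\mathcal L^k$ be first-order logic with infinite conjunctions and disjunctions but only $k$ variables.

**Definition 4.** A logic $L$ is *definable* if, for some $k$, there is a formula $\psi(x)$ of $\mathcal L^k$ such that $L(D)=\{p\in P\mid \mathfrak A(D)\models\psi(p)\}$ for every simple $D$.

The true atoms of a function-free program under the WFS are definable in least fixpoint logic (Van Gelder 1993). On finite structures, each formula of that logic is equivalent to a formula of some $\mathcal L^k$ (Kolaitis and Vardi 1992). So every metaprogram gives a definable logic. This remains so if the theory is first rewritten in a first-order definable way, for instance by adding transpositions.

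In the *$k$-pebble game* there are $k$ pairs of pebbles, one of which starts on given elements $x$ and $x'$ of two structures. In each round Spoiler picks up a pair and places one of its pebbles in either structure, and Duplicator places its mate in the other. If Duplicator can forever keep the pebbled correspondence a partial isomorphism, then $x$ and $x'$ satisfy the same formulas of $\mathcal L^k$ (Kolaitis and Vardi 1992).

We construct a theory in which a set is inconsistent just when it has at least $t$ members other than a special presumption $y$. The rules check this through random colorings that conceal which presumption is special.

Fix $k\geq 2$. For $t\geq k$, let $n=k(t^{k+2}+t)$, let $P$ have $n$ elements, and fix $y\in P$. An *index* is a triple $\gamma=(M,j,i)$, where $M$ is a $t$-element subset of $P-\{y\}$, $j\in[t^2]$, and $i\in[n]$. The *test* $(M,j)$ is the set of indices with these first two components. Given colorings $g_\gamma:P\to[t]$, a set $X\subseteq P$ *passes* a test if $g_\gamma(X)=[t]$ for some $\gamma$ in that test.

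**Lemma 2.** *For all sufficiently large $t$, there are colorings with the following properties.*

1. *Each $M$ passes all the tests $(M,j)$.*
2. *For each $M$, no $t$-element set containing $y$ passes all the tests $(M,j)$.*
3. *Given a test, and at most $k$ distinct presumptions with a color prescribed for each, at least $k$ indices in the test give those presumptions those colors.*
4. *Given at most $k$ distinct indices with a color prescribed for each, at least $k$ presumptions receive those colors from those indices.*

*Proof.* For each index $(M,j,1)$, fix its coloring on $M$ to be a bijection onto $[t]$. This ensures (1). Choose all other colors independently and uniformly.

Let $X$ have $t$ elements and contain $y$. The color of $y$ under $(M,j,1)$ is random, so that coloring maps $X$ onto $[t]$ with probability at most $1/t$. Every other coloring in the test does so with probability $t!/t^t$. Thus $X$ passes a given test with probability at most $1/t+n\,t!/t^t$, which is below $1/2$ for large $t$. Different tests are independent, so (2) fails with probability at most $n^{2t}2^{-t^2}$.

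For an instance of (3), take $k$ disjoint groups of $t^{k+2}$ indices in the test, all with $i\neq1$. For an instance of (4), discard the at most $kt$ presumptions in the first components of the given indices, and take $k$ disjoint groups of $t^{k+2}$ of the others. In either case, the members of a group match the prescription independently, each with probability at least $t^{-k}$. The probability that some group has no match is at most

$$k(1-t^{-k})^{t^{k+2}}\le ke^{-t^2}.$$

Since $n$ is polynomial in $t$, there are $e^{O(t\log t)}$ instances of (3) and (4). The total probability of failure therefore tends to zero. $\square$

**Proposition 2 (Undefinability under the WFS).** *No definable logic satisfies both Consistency and Innocence, even on simple theories whose rule bodies have at most two atoms. In particular, no function-free metaprogram under the WFS, without an ordering of the input, satisfies both.*

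*Proof.* Let the defining formula be in $\mathcal L^k$, and take colorings as in Lemma 2. Let $D$ have the presumptions $P$ and the following rules, for every index $\gamma=(M,j,i)$.

1. $\{x\}\to u_{\gamma,g_\gamma(x)}$, for $x\in P$.
2. $\{u_{\gamma,1}\}\to v_{\gamma,1}$, and $\{v_{\gamma,c-1},u_{\gamma,c}\}\to v_{\gamma,c}$ for $1<c\le t$.
3. $\{v_{\gamma,t}\}\to s_{M,j}$.
4. $\{s_{M,1}\}\to w_{M,1}$, and $\{w_{M,j-1},s_{M,j}\}\to w_{M,j}$ if $j>1$.
5. $\{w_{M,t^2}\}\to z$.

A set $X$ is inconsistent iff, for some $M$, it passes all the tests $(M,j)$. If $|X-\{y\}|\ge t$, then $X$ is inconsistent by Lemma 2(1). Otherwise, either $|X|<t$ and $X$ passes no test, or $X$ is a $t$-element set containing $y$ and Lemma 2(2) applies. So $X$ is inconsistent iff $|X-\{y\}|\geq t$. In particular, $P$ is inconsistent and $y$ is free.

We show that Duplicator wins the $k$-pebble game on two copies of $\mathfrak A(D)$, starting from any two presumptions. Say that a presumption *mentions* itself, and that the rule of kind 1 for $\gamma$ and $x$ mentions $\gamma$ and $x$. The atoms $u_{\gamma,c}$ and $v_{\gamma,c}$ and the rules of kinds 2 and 3 mention $\gamma$. The other elements mention nothing. Each element thus mentions at most one presumption and at most one index.

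Duplicator maintains injections $f$ and $h$, defined respectively on the presumptions and the indices mentioned by pebbled elements of the first copy. The map $h$ keeps every index in its own test, and

$$g_{h(\gamma)}(f(x))=g_\gamma(x)\qquad\text{for all }x\in\operatorname{dom}f,\ \gamma\in\operatorname{dom}h. \tag{$*$}$$

Each pebbled element is matched with the element obtained by applying $f$ and $h$ to what it mentions. This is a partial isomorphism. The only facts depending on the colorings give the heads of rules of kind 1, and $(*)$ preserves them. The heads of rules of kind 3 are preserved because $h$ respects tests.

Initially $f$ has a single pair and $h$ is empty. After Spoiler picks up a pair of pebbles, each map is restricted to at most $k-1$ arguments. Suppose Spoiler plays in the first copy, the other case being symmetric. If his element mentions a new index, Lemma 2(3) supplies an image that satisfies $(*)$ and is outside the range of $h$. If it mentions a new presumption, Lemma 2(4) then supplies an image that satisfies $(*)$ and is outside the range of $f$. So Duplicator can always continue.

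It follows that the logic accepts all of $P$ or none of it. The first violates Consistency, and the second violates Innocence. $\square$

## 5 Metaprograms with counting

The random theory above need not deceive a program that can count. Let $\mathcal C^k$ be $\mathcal L^k$ extended by the quantifiers "there are at least $i$ elements", for all $i$. A logic is *definable with counting* if Definition 4 holds with $\mathcal C^k$ in place of $\mathcal L^k$. This includes every logic definable in fixpoint logic with counting (Otto 1997). All such logics satisfy Neutrality.

In the *bijective $k$-pebble game*, after Spoiler picks up a pair, Duplicator announces a bijection between the structures. Spoiler then pebbles an element and its image. If Duplicator can maintain a partial isomorphism forever, the initial elements satisfy the same formulas of $\mathcal C^k$ (Hella 1996).

The next proof uses the parity construction of Cai, Fürer and Immerman (1992). It connects a theory in which $y$ must be accepted to one in which $y$ must be rejected. Each step either leaves the inconsistent sets unchanged or is invisible to $\mathcal C^k$.

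**Proposition 3 (Undefinability with counting).** *No regular logic is definable with counting.*

*Proof.* Suppose $L$ is regular and defined in $\mathcal C^k$. Let $(W,E)$ be the complete graph on $2k+1$ vertices. Arithmetic in this proof is modulo 2. For $\varphi\in\{0,1\}^E$, put $\partial\varphi(v)=\sum_{e\ni v}\varphi(e)$. The coordinates of $\partial\varphi$ always sum to $0$.

Take a complete ternary tree of depth $|E|$ whose nodes are atoms and whose root is $z$. For every internal node include three *majority rules*, deriving it from any two of its children. Fix a leaf $o$. Label the internal nodes on the path from $z$ to $o$ bijectively by the edges in $E$. Let $a_e^0$ and $a_e^1$ be the two children of the node labeled $e$ that are off the path. The presumptions are the leaves other than $o$, together with a new atom $y$. The atom $o$ has no rules.

For $c\in\{0,1\}^W$ and $\Theta\subseteq\{0,1\}^W$, the theory $D(c,\Theta)$ has the majority rules and the following rules, in which the $b_v^i$ are new atoms.

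1. For each $v\in W$ and each assignment $\xi$ of bits to the edges at $v$, the rule
$$r_{v,\xi}:\quad \{a_e^{\xi(e)}\mid e\ni v\}\to b_v^{\,c(v)+\sum_{e\ni v}\xi(e)}.$$
2. For each $\theta\in\Theta$, the rule $\{y\}\cup\{b_v^{\theta(v)}\mid v\in W\}\to z$.

A rule of kind 2 can fire only if at least one of $a_e^0,a_e^1$ is derived for every $e$. If in addition both are derived for some $e$, then the majority rules derive the node labeled $e$ and every node above it. Consequently $X$ is inconsistent iff

- the majority rules alone derive $z$ from $X$, or
- $y\in X$, exactly one atom $a_e^{\varphi(e)}$ is derived for each $e$, and $c+\partial\varphi\in\Theta$.

If $\Theta=\varnothing$, then $y$ is accepted by Isolation. If $\Theta=\{0,1\}^W$, then $X$ is inconsistent iff the majority rules derive $z$ when $y$ takes the place of $o$. The automorphisms of the tree are transitive on its leaves, so in this case $y$ is rejected by Lemma 1(3).

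Let $\delta_v$ be the indicator vector of $v$. Fix a vertex $v_0$, and write $\delta=\delta_{v_0}$. We claim that, for every $\Theta$, $y$ is accepted in $D(0,\Theta)$ iff it is accepted in $D(\delta,\Theta)$.

The two structures have the same elements, on which the group $\{0,1\}^E$ acts. A vector $\varphi$ exchanges the subtrees rooted at $a_e^0$ and $a_e^1$ whenever $\varphi(e)=1$, and it permutes the majority rules accordingly. It sends $r_{v,\xi}$ to $r_{v,\xi+\varphi}$, with $\varphi$ restricted to the edges at $v$, and fixes everything else. Say that $\varphi$ has *defect* $v$ if $\partial\varphi=\delta+\delta_v$. As a map from the first structure to the second, such a $\varphi$ preserves all relations except the heads of the rules $r_{v,\xi}$.

Say that $r_{v,\xi}$ *touches* $v$, that any other element moved by the exchange at $e$ touches the two ends of $e$, and that the remaining elements touch nothing. The image of an element under $\varphi$ depends only on the edges at the vertices it touches. Elements in the same orbit touch the same vertices.

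Duplicator keeps the pebbles matched by some $\varphi$ whose defect $v$ is touched by no pebbled element. This ensures a partial isomorphism. It holds initially, with the pebbles on $y$ and $\varphi=0$. After a pair is picked up, she defines her bijection one orbit at a time. On an orbit not touching $v$, she uses $\varphi$. For an orbit touching $v$, she chooses a vertex $v'$ touched neither by that orbit nor by a pebbled element. This is possible because at most $2k$ vertices are excluded. On this orbit she uses $\varphi$ with its value at $\{v,v'\}$ flipped. The new vector agrees with $\varphi$ on the pebbled elements and has defect $v'$. Whichever element Spoiler selects, the vector used on its orbit restores the invariant. This proves the claim.

Now enlarge $\Theta$ from $\varnothing$ to $\{0,1\}^W$ one vector $\theta$ at a time. At each step, choose $c\in\{0,\delta\}$ whose coordinate sum differs from that of $\theta$. Then $c+\partial\varphi\ne\theta$ for every $\varphi$, so $D(c,\Theta)$ and $D(c,\Theta\cup\{\theta\})$ have the same inconsistent sets. By Lemma 1(1) and the claim, the status of $y$ in $D(0,\Theta)$ never changes. But $y$ is accepted at the start and rejected at the end, a contradiction. $\square$

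## 6 Polynomial-time translations

We now allow any polynomial-time algorithm. The well-founded model of a finite ground program is computable in polynomial time, so this covers every polynomial-time translation into ground programs under the WFS, whether modular or not.

**Definition 5.** A *polynomial-time action* consists, for each $m$, of an action of the symmetric group $S_m$ on a set $\Omega_m$ of binary strings of a common length polynomial in $m$, such that $\sigma x$ is computable from $\sigma$ and $x$ in polynomial time. Its *orbit problem* is to decide, given $x,x'\in\Omega_m$, whether $x'=\sigma x$ for some $\sigma\in S_m$.

Graph isomorphism is the orbit problem for adjacency matrices. Equivalence of binary linear codes under permutation of coordinates is the orbit problem for generator matrices in reduced echelon form, padded with zero rows. To our knowledge, no polynomial-time algorithm is known for either.

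For the rest of this section, $L$ is a regular logic computable in polynomial time. We first turn it into a test on families of sets.

**Lemma 3.** *Let $|V|=2t>0$, and let $O$ be the family of $t$-element subsets of $V$. There is a function $\Lambda$ from subfamilies of $O$ to $\{0,1\}$ such that*

1. *$\Lambda(\varnothing)=0$ and $\Lambda(O)=1$;*
2. *$\Lambda(\pi H)=\Lambda(H)$ for every permutation $\pi$ of $V$;*
3. *$\Lambda(H)$ is computable in polynomial time from $V$ and any Boolean circuit deciding which members of $O$ belong to $H$.*

*Proof.* Let $D_H$ be a simple theory with presumptions $V\cup\{y\}$ whose inconsistent sets are the members of $H$ and all sets with more than $t$ elements. Put $\Lambda(H)=1$ iff $y\in L(D_H)$. By Lemma 1(1) the choice of $D_H$ does not matter, and Neutrality then gives (2). Lemma 1(3) gives $\Lambda(\varnothing)=0$. The minimal inconsistent sets of $D_O$ are the members of $O$, so $y$ is free there and $\Lambda(O)=1$.

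For (3) we construct $D_H$ by Berkowitz's method for slice functions (see Wegener 1987). Given a list $x_1,\dots,x_n$, the rules

$$\{x_i\}\to d_{i,1},\qquad \{d_{i-1,j}\}\to d_{i,j},\qquad \{d_{i-1,j-1},x_i\}\to d_{i,j},$$

with all subscripts in $[n]$, derive $d_{i,j}$ just when at least $j$ of $x_1,\dots,x_i$ hold. So threshold conditions can be expressed by polynomially many rules.

Rewrite the circuit so that it has no constants and its negations apply only to inputs. Replace each negated input $\neg x$ by the condition that at least $t$ members of $V-\{x\}$ hold. The result is monotone, and it agrees with the original on $O$. Express its gates by strict rules. Finally, derive $z$ if more than $t$ members of $V\cup\{y\}$ hold, or if the output gate and at least $t$ members of $V$ hold. $\square$

If $\Lambda$ notices a change that can be hidden in many places, it can be used to search among those places. Call a circuit *unambiguous* if it has at most one satisfying assignment.

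**Lemma 4.** *Let $B,\Delta\subseteq O$ satisfy $\Lambda(B)\neq\Lambda(B\cup\Delta)$. For $w\in\{0,1\}^\ell$, let $\pi_w$ be a permutation of $V$ with $\pi_wB=B$. Suppose that in polynomial time one can test membership in $B$ and $\Delta$, compute $\pi_w$ from $w$, and, given $S\in O$, list all $w$ with $S\in\pi_w\Delta$. Then satisfiability of unambiguous circuits with $\ell$ inputs is decidable in time polynomial in $|V|$, $\ell$ and the circuit size.*

*Proof.* Given such a circuit $\psi$, let $H=B\cup\bigcup_{\psi(w)=1}\pi_w\Delta$. A circuit for $H$ can be built in polynomial time: on input $S$, it tests membership in $B$ and evaluates $\psi$ on each listed $w$. If $\psi$ is unsatisfiable, then $H=B$. If $w$ is its only solution, then $H=\pi_w(B\cup\Delta)$. By Lemma 3, computing $\Lambda(H)$ distinguishes these cases. $\square$

We also need two facts obtained by standard methods. They are proved in Appendices A and B.

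**Lemma 5.** *For all $Q\ge2$ and $\ell,d\ge1$, there is an encoding of $\{0,1\}^\ell$ by words of some length $N$ divisible by $d$, over a $Q$-letter alphabet, with the following property. Given a forbidden letter at each of at least $N/2$ positions, one can list all strings whose encodings avoid the forbidden letters. The length $N$ and the times for encoding and listing are polynomial in $Q+\ell+d$.*

**Lemma 6 (after Arvind and Kurur 2006).** *For any polynomial-time action, the orbit problem on $\Omega_m$ is solvable in polynomial time using satisfiability tests only for unambiguous circuits with $m^2$ inputs.*

**Proposition 4 (Hardness of regular logics).** *If some regular logic is computable in polynomial time, then the orbit problem of every polynomial-time action is solvable in deterministic polynomial time. In particular, this holds for graph isomorphism and binary code equivalence.*

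*Proof.* Fix $m\geq2$, let $S_m$ permute $\mathbb Z_m$, and put $\ell=m^2$. We enlarge a family from $\varnothing$ to $O$ and locate a point at which $\Lambda$ changes. In two cases Lemma 4 applies, and Lemma 6 then solves the orbit problem. In the third case we compute a canonical member of each orbit directly.

By Lemma 5, choose an encoding $E_2$ of $\{0,1\}^\ell$ over the alphabet of triples $(u,v,s)\in\mathbb Z_m^3$ with $u\ne v$. Let its length be $b\geq 2$. Then choose an encoding $E_1$ of $\{0,1\}^\ell$ over the alphabet $\mathbb Z_b$, with length $a$ divisible by $2m$. Both $a$ and $b$ are polynomial in $m$. Apply Lemma 3 to $V=\mathbb Z_a\times\mathbb Z_b$, and call the sets $V_j=\mathbb Z_a\times\{j\}$ *blocks*. Let $\Delta_1$ consist of those $S\in O$ that contain some block or are disjoint from some block.

*Case 1: $\Lambda(\Delta_1)=1$.* Put $\pi_w(i,j)=(i,\,j+E_1(w)_i)$. If $S\in\pi_w\Delta_1$, then there are $j\in\mathbb Z_b$ and $T\in\{S,V-S\}$ such that

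$$(i,\,j+E_1(w)_i)\in T\quad\text{for all } i.$$

Since $|T|=ab/2$, at most half of the sets $\{i\}\times\mathbb Z_b$ lie inside $T$. For every other $i$, a letter $s$ with $(i,j+s)\notin T$ is forbidden at position $i$. Applying Lemma 5 to each of the $2b$ choices of $j$ and $T$, and checking the candidates, lists all $w$ with $S\in\pi_w\Delta_1$. So Lemma 4 applies with $B=\varnothing$.

Suppose from now on that $\Lambda(\Delta_1)=0$. The *profile* of $S$ is the sequence of numbers $|S\cap V_j|$, read as an integer in base $a+1$. Let $B_\tau$ consist of $\Delta_1$ and all members of $O$ with profile less than $\tau$. Then $B_0=\Delta_1$ and $B_{(a+1)^b}=O$. Bisection, always keeping value $0$ at the lower endpoint and $1$ at the upper, finds in polynomial time a $\tau$ with

$$\Lambda(B_\tau)=0,\qquad \Lambda(B_{\tau+1})=1.$$

This does not require $\Lambda$ to be monotone. Write $B=B_\tau$, and let $O'$ be the family of sets in $O$ with profile $\tau$, so that $B_{\tau+1}=B\cup O'$. Since $O'\not\subseteq\Delta_1$, no digit of $\tau$ is $0$ or $a$. Both $B$ and $O'$ are invariant under all permutations that map each block to itself.

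For $u\in\mathbb Z_m$, *row $u$* of $S$ is the bit string recording whether $(hm+u,j)\in S$, for $0\le h<a/m$ and $j\in\mathbb Z_b$ in a fixed order. Let $\Delta_2$ consist of the members of $O'$ having two equal rows.

*Case 2: $\Lambda(B\cup\Delta_2)=1$.* For each letter $(u,v,s)$, fix a permutation of $\mathbb Z_a$ that sends $hm+u$ to $hm+s$ and $hm+v$ to $hm+s+1$, for every $h$. It is obtained by permuting the residues modulo $m$ so that $u,v$ go to $0,1$, and then adding $s$. Let $\pi_w$ act on block $j$ by the permutation belonging to $E_2(w)_j$. It preserves $B$ and $O'$.

Suppose $S\in\pi_w\Delta_2$, and that rows $u$ and $v$ of $\pi_w^{-1}S$ are equal. If $E_2(w)_j=(u,v,s)$, then

$$(hm+s,j)\in S\iff(hm+s+1,j)\in S\qquad\text{for all }h.$$

But $S\in O'$, so $S\cap V_j$ is neither empty nor all of $V_j$. Hence there is an $i$ for which exactly one of $(i,j)$ and $(i+1,j)$ is in $S$. The letter $(u,v,i\bmod m)$ is therefore forbidden at position $j$, and this holds for every $j$. Applying Lemma 5 for each pair $u,v$, and checking the candidates, lists the required strings $w$. For $S\notin O'$ the list is empty. So Lemma 4 applies again.

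*Case 3: $\Lambda(B\cup\Delta_2)=0$.* Let $S_m$ act on $V$ by $\sigma(hm+u,j)=(hm+\sigma(u),j)$. This permutes the rows and preserves $B$, $O'$ and $\Delta_2$. Each $S\in O'-\Delta_2$ has distinct rows. It thus determines the permutation $\rho_S\in S_m$ sending $u$ to the lexicographic rank of row $u$, and $\rho_{\sigma S}=\rho_S\sigma^{-1}$.

Regard the members of $\Omega_m$ as integers below $2^\lambda$, where $\lambda$ is their length. For $x\in\Omega_m$ and $0\le\theta\le2^\lambda$, define

$$H(x,\theta)=B\cup\Delta_2\cup\{S\in O'-\Delta_2\mid \rho_Sx<\theta\}.$$

A circuit for this family can be built in polynomial time. Since $\rho_{\sigma S}(\sigma x)=\rho_Sx$, we have $H(\sigma x,\theta)=\sigma H(x,\theta)$. So $\Lambda(H(x,\theta))$ depends only on $\theta$ and the orbit of $x$. It is $0$ at $\theta=0$ and $1$ at $\theta=2^\lambda$.

Deterministic bisection now finds a number $\theta(x)$ such that $\Lambda$ differs on $H(x,\theta(x))$ and $H(x,\theta(x)+1)$. Members of the same orbit receive the same answers throughout the search, so they yield the same number. The two families are different, so $\theta(x)=\rho_Sx$ for some $S$, and $\theta(x)$ lies in the orbit of $x$. Therefore $x$ and $x'$ are in the same orbit iff $\theta(x)=\theta(x')$.

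Which case holds can be determined from $m$ in polynomial time, and each case gives a polynomial-time algorithm. $\square$

## 7 Weaker requirements and stable models

The five postulates can be satisfied together, and the obstacle in Proposition 4 needs all of them.

**Proposition 5.** *On simple theories, the following hold.*

1. *For each of the five postulates defining regularity, some polynomial-time logic satisfies the other four.*
2. *The logic accepting exactly the free presumptions is regular. It is given by the skeptical consequences of a function-free metaprogram under the stable model semantics.*
3. *Some logic computable in quasipolynomial time satisfies Consistency, Innocence and Neutrality.*

*Proof.* (1) Use the following logics.

| Postulate omitted | Presumptions accepted |
|---|---|
| Consistency | All, as in NDL and ADL with minimal conflict sets |
| Isolation | None |
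| Neutrality | Those kept by the alphabetical procedure of Section 1 |
| Subsumption | Those not used, as in NDL and ADL with closed conflict sets |
| Unfolding | Those not used after all subsumed rules are deleted |

The first two rows are immediate. The third logic depends only on $P$ and the inconsistent sets, and it keeps a consistent set containing every free presumption. The last two clearly satisfy Isolation and Neutrality. They satisfy Consistency because any derivation of $z$ from $X$ makes some member of $X$ used. The fourth satisfies Unfolding because a rule produced by unfolding is live iff both its parents are. The fifth satisfies Subsumption because deleting a subsumed rule does not change the set of unsubsumed rules.

(2) Regularity follows from Definition 2. The metaprogram guesses a subset of $P$ and computes its closure:

$$\begin{aligned}
\mathit{in}(X)&\leftarrow \mathit{pres}(X),\ {\sim}\mathit{out}(X) & \mathit{out}(X)&\leftarrow \mathit{pres}(X),\ {\sim}\mathit{in}(X)\\
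\mathit{der}(X)&\leftarrow \mathit{in}(X) & \mathit{der}(X)&\leftarrow \mathit{head}(R,X),\ {\sim}\mathit{stuck}(R)\\
\mathit{stuck}(R)&\leftarrow \mathit{body}(R,X),\ {\sim}\mathit{der}(X)
\end{aligned}$$

A second copy of the closure rules, with an extra argument $Y$, computes the closure after adding the presumption $Y$. The program derives $\mathit{acc}(Y)$ if the first closure contains $z$ or the second does not. The theory is acyclic, so each subset of $P$ extends to exactly one stable model. Hence $\mathit{acc}(p)$ is in every stable model iff $p$ is free.

(3) A canonical labeling of a colored directed graph can be computed in quasipolynomial time (Babai 2019). Apply this to $\mathfrak A(D)$, and run the procedure of Section 1 in the canonical order, obtaining a set $G$. Accept $p$ iff its whole orbit under the automorphisms of $\mathfrak A(D)$ lies in $G$. The orbits can be computed by isomorphism tests. Two canonical labelings differ by an automorphism, so the result is well defined and satisfies Neutrality. It is a subset of $G$ and hence consistent. The free presumptions lie in $G$ and form a union of orbits, so all are accepted. $\square$

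## 8 Related Work

The problem treated here arises from Maier's (2011) example of a presumption wrongly blocked by closed conflict sets. Maier and Nute (2010) prove a form of consistency preservation both for closed conflict sets and for strict rules closed under transposition. Proposition 2 shows that no method of this kind, if it is expressible by a function-free metaprogram, can handle every such example. That proposition does not cover metaprograms that build terms or compare the names of atoms. When these run in polynomial time and define a regular logic, Proposition 4 applies.

The postulates have earlier sources. Consistency corresponds to the indirect consistency of Caminada and Amgoud (2007). Free formulas are studied by Benferhat et al. (1997), and Innocence is essentially Amgoud's (2014) free precedence. Unfolding and Subsumption are restrictions to strict rules of transformations used by Brass and Dix (1999).

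The closest lower bounds concern a fixed semantics. Peñaloza and Sertkaya (2010) treat membership in minimal axiom sets, and Rosati (2011) treats reasoning from the repairs of a description logic knowledge base. Schlechta (1993) shows that directly skeptical inheritance, in his formulation, cannot capture the intersection of extensions. These results leave open the choice of a different semantics, which is the possibility addressed here. On the positive side, Bienvenu and Bourgaux (2020) compute a grounded repair by the WFS, obtaining a tractable semantics when conflicts have bounded size. The minimal inconsistent sets in Proposition 2 grow with the number of variables of the defining formula.

Proposition 4 is related to the analogues of Rice's theorem for counting properties of circuits (Borchert and Stephan 2000; Hemaspaandra and Rothe 2000). The ideas of finding a boundary by bisection and planting a unique witness there occur in that work. A counting property is invariant under all permutations of the truth table. Our function $\Lambda$ is known to be invariant only under permutations of the variables, which is why the encodings and the third case are needed. Anders et al. (2024) give a graph isomorphism barrier for a different task, the construction of complete symmetry-breaking predicates. Finally, parts (3) and (4) of Lemma 2 are extension properties of the kind used in zero-one laws (Kolaitis and Vardi 1992).

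## 9 Conclusion

A purist defeasible logic must anticipate the contradictions to which its strict rules lead. We have shown that a function-free metaprogram under the WFS, without an ordering of the atoms, cannot do so without sometimes rejecting a free presumption. A metaprogram under the stable model semantics can, on the same theories. For regular logics the obstacle survives the addition of counting, and overcoming it in polynomial time would solve graph isomorphism and code equivalence.

Two questions remain open. We have not shown that every regular logic is NP-hard. We also do not know whether Consistency and Innocence alone can be achieved in fixpoint logic with counting, or in polynomial time together with Neutrality. By Proposition 5(3), quasipolynomial time suffices for the latter.

## Appendix A Listing words that avoid forbidden letters

We concatenate a Reed–Solomon code with a code of affine functions. Guruswami and Sudan (1999) show that, given $n$ distinct pairs over a finite field $F$, one can list all polynomials of degree at most $\ell$ passing through more than $\sqrt{\ell n}$ of them, in deterministic time polynomial in $n$ and $|F|$.

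*Proof of Lemma 5.* We may assume that $Q$ is a power of $2$, by mapping a larger alphabet onto the given one and forbidding a preimage of each forbidden letter. We may assume $d=1$, since after repeating a word $d$ times, some copy has at least half its positions constrained. Surplus candidates can be removed by encoding them.

Let the alphabet be the field $F_0$ with $Q$ elements. Let $F$ be an extension of it with $36\ell Q^2<|F|\le36\ell Q^3$. For $w\in\{0,1\}^\ell$, let $p_w$ be the polynomial over $F$ whose coefficients are the bits of $w$. The positions are the pairs $(\alpha,f)$, where $\alpha\in F$ and $f:F\to F_0$ is an $F_0$-affine map. The letter at that position is $f(p_w(\alpha))$.

Call $\alpha$ *good* if at least a quarter of the positions $(\alpha,f)$ are constrained. By averaging, at least a third of the elements of $F$ are good. For good $\alpha$, let $A_\alpha$ be the set of $\beta\in F$ such that, for every $f$, the letter $f(\beta)$ is not forbidden at $(\alpha,f)$. Suppose $A_\alpha\neq\varnothing$. For random $f$, the values $f(\beta)$ are uniform and pairwise independent. By Chebyshev's inequality, a given letter is absent from $f(A_\alpha)$ with probability at most $Q/|A_\alpha|$. Some letter is absent whenever $(\alpha,f)$ is constrained. Hence $1/4\le Q^2/|A_\alpha|$, and $|A_\alpha|\le4Q^2$.

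There are therefore at most $4Q^2|F|$ pairs $(\alpha,\beta)$ with $\alpha$ good and $\beta\in A_\alpha$, and they can be found by enumeration. If the encoding of $w$ avoids the forbidden letters, then $p_w$ passes through at least $|F|/3>\sqrt{4\ell Q^2|F|}$ of them. The Guruswami–Sudan algorithm lists all such polynomials. $\square$

## Appendix B Solving orbit problems with unique witnesses

The argument is that of Arvind and Kurur (2006). It uses the fact, also given there, that the lexicographically least element of a coset of a permutation group is computable in polynomial time from a coset representative and generators of the group.

*Proof of Lemma 6.* Represent permutations by their matrices, using $m^2$ bits. Suppose $K\subseteq S_m$ has a polynomial-time membership test and is either empty or a left coset of a group $G$ with known generators. The condition "$\sigma\in K$ and $\sigma$ is least in $\sigma G$" is then expressed by an unambiguous circuit. Testing it decides whether $K$ is empty. Constraining the input bits one at a time preserves unambiguity and finds an element of $K$ if there is one.

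Let $G_i$ be the group of permutations that fix $x$ and each of $0,\dots,i-1$. Then $G_m$ is trivial. For each $j$, the set $\{\sigma\in G_i\mid\sigma(i)=j\}$ is empty or a left coset of $G_{i+1}$. Given generators of $G_{i+1}$, we can thus find an element of each nonempty such set. These elements and $G_{i+1}$ generate $G_i$. After $m$ rounds we have generators of $G_0$. Finally, $\{\sigma\mid\sigma x=x'\}$ is empty or a left coset of $G_0$, and one more test decides which. $\square$
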